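\documentclass[amsmath,amssymb,pre]{revtex4-2}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsthm,hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\Risk}{\mathcal R_J}
\newcommand{\Pol}{\mathcal P}
\newcommand{\Ker}{\mathcal K}
\newcommand{\Good}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\lit}{\lambda_{\rm IT}}
\newcommand{\camp}{\chi_{\rm AMP}}
\newcommand{\ctr}{\chi_{\rm tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Unlimited training of polynomial and kernel denoisers in mean-field spin glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Diffusion, flow and autoregressive samplers rely on a denoiser. In mean-field spin glasses, a first-order transition along the noise path can prevent approximate message passing (AMP) from denoising optimally. Ghio, Dandi, Krzakala and Zdeborov\'a conjectured that denoisers learned from data fail in the same region. The known sharp low-degree bounds do not address this, because trained weights may depend on the couplings in an arbitrary way.

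We allow such a dependence, for spiked matrix and tensor models with a centred, finitely supported prior, under Gaussian or erasure noise. For signal strengths below the information-theoretic threshold, and off the AMP spinodal, we prove that no polynomial of degree $o(N)$ in the noisy sample, and no predictor of norm $e^{o(N)}$ for a fixed kernel, has asymptotically smaller error than AMP. This also covers the unplanted Ising $p$-spin glass, $p\ge3$, above its Kauzmann temperature. Beyond the threshold, training can help. At all but countably many signal strengths, a polynomial-time regression on samples approaches the overlap of state evolution started from the \emph{equilibrium} overlap. For sufficiently sparse rank-one matrix estimation, this is the largest fixed point at every noise level, even in the phase where inference is conjectured to be hard.
\end{abstract}
\maketitle

\section{Introduction}

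Many generative models produce a sample by solving a sequence of denoising problems. Flows and diffusions remove Gaussian noise, and autoregressive models fill in erased coordinates. Ghio, Dandi, Krzakala and Zdeborov\'a \cite{GDKZ} used this to predict when such methods can sample a Gibbs measure $P_0$ on $N$ variables with random couplings $J$. They located a region, drawn in red in their phase diagrams, where approximate message passing (AMP) is held at a metastable fixed point and misses the Bayes-optimal error. The noise path meets this region below a tri-critical temperature $T_{\rm tri}$, which exceeds the dynamical temperature $T_d$. In sparse matrix estimation it meets the region for all noise variances $\Delta_{\rm alg}<\Delta<\Delta_{\rm tri}$.

To pass from AMP to generative models, \cite{GDKZ} conjectures that every efficient denoiser, including one learned from data, fails in the red region. But learning from data is a different resource from knowing $J$. Samples of $P_0$ may be very hard to compute from $J$, and so may the weights fitted to them. A trained denoiser is a simple function of its input $y$ and a possibly very complicated function of $J$. Lower bounds that limit the dependence on $J$ therefore do not apply to it.

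Here we ask how far training can improve the phase diagrams of \cite{GDKZ}. We fix a class of functions of $y$ and let the trainer choose, for each $J$, the best function in the class. We treat spiked matrices and tensors with a centred, finitely supported prior and signal strength $\lambda=1/\Delta$. Our contributions are the following.

\begin{itemize}
\item Below the information-theoretic threshold $\lit$, and off the AMP spinodal, \emph{unlimited training does not beat AMP} within two classes: polynomials of degree $o(N)$ with unrestricted coefficients, and predictors of norm $e^{o(N)}$ for any normalized kernel that is independent of $J$ (Theorem~\ref{thm:lower}). The result transfers to the unplanted Ising $p$-spin glass, $p\ge 3$, above the Kauzmann temperature $T_K$.
\item At all but countably many $\lambda$, trained polynomials of bounded degree approach the fixed point that state evolution reaches from the equilibrium overlap of $P_0$. The same error can be reached in polynomial time from samples, without knowing $J$ (Theorem~\ref{thm:upper}). Below $\lit$ this matches the lower bound.
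\item For sufficiently sparse rank-one matrix estimation with $\lambda>\lit$, that fixed point is the largest one at every noise level (Theorem~\ref{thm:sparse}). The conjecture on learned denoisers is thus false in the hard phase of inference.
\end{itemize}

The picture is one of hysteresis. Training places the denoiser on the branch that is in equilibrium at the start of the noise path, even if that branch is hard to find from $J$. When this is the paramagnetic branch, training in our two classes cannot make the denoiser leave it before the spinodal.

\subsection{Further related works}

AMP denoisers were turned into samplers in \cite{EMS,MWu}. Huang, Montanari and Pham \cite{HMP} obtained total variation guarantees for spherical models and showed that a class of generalized localization schemes has the same threshold. Montanari and Vu \cite{MV} studied how hardness of denoising affects the generated samples. Mei and Wu \cite{MeiWu} showed that networks can learn denoisers by imitating variational inference algorithms.

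The closest lower bounds concern low-degree estimation \cite{SW,SoW}. In the spiked Wigner model, AMP is optimal among polynomials \emph{in $J$} of constant degree (Montanari and Wein \cite{MW}), of degree $o(N^{1/60})$ (Li \cite{Li}), and of degree $o(N)$ at a stable fixed point (Fu, Jones, Sohn and Wein \cite{FJSW}). These results allow more general priors than ours, and every signal strength. Theorem~\ref{thm:lower} removes all restrictions on the dependence on $J$ when $\lambda<\lit$, and Theorem~\ref{thm:sparse} shows that this cannot be done in general when $\lambda>\lit$. Our auxiliary Proposition~\ref{prop:lowdeg} is a version, for tensors with side information, of the bound in \cite{FJSW}. Its expansion over exploration histories is of the kind introduced there, and the auxiliary scalar channel appears in \cite{Li}. The new step in the lower bound is the reduction from arbitrary weights to that proposition. Kernel lower bounds are more commonly proved by counting dimensions \cite{KMS}.

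That samples can make a hard sampling problem easy is known from data-based initialization of Markov chains \cite{KLV}; see \cite{RV} for worst-case limits. Our construction borrows from \cite{MNS} the idea of refining, by message passing, an estimate made on a graph with vertices removed. Lemma~\ref{lem:moments} is a variant of the conditioned moment method used for spiked tensors in \cite{PWB}.

\section{Denoisers with unlimited training}

\subsection{Target measures and channels}

Fix $p\ge2$ and a prior $P_X$ with finite support in $[-1,1]$, mean zero and second moment $\rho>0$. An \emph{edge} $e$ is a $p$-element subset of $\{1,\dots,N\}$. Write $x_A=\prod_{i\in A}x_i$ and
\[
a_N=\frac{(p-1)!}{N^{p-1}},\qquad S(x)_e=\sqrt{a_N}\,x_e,\qquad R(x,x')=\frac{\langle x,x'\rangle}{N}.
\]
Each vertex lies in at most $1/a_N$ edges. Uniformly over $x,x'\in[-1,1]^N$,
\begin{equation}\label{eq:S}
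\langle S(x),S(x')\rangle=\frac Np R(x,x')^p+O(1),\qquad \|S(x)\|^2\le \frac Np .
\end{equation}
The target measure is
\[
P_0(x)=\frac{P_X^{\otimes N}(x)L_x(J)}{L(J)},\qquad L_x(J)=\exp\Big(\sqrt\lambda\langle J,S(x)\rangle-\frac\lambda2\|S(x)\|^2\Big),
\]
where $L(J)$ is the normalization. Under the \emph{planted} law $\PP$, we have $x_0\sim P_X^{\otimes N}$ and $J=\sqrt\lambda S(x_0)+G$, with $G$ standard Gaussian. Then $P_0$ is the law of $x_0$ given $J$. Under the \emph{unplanted} law $\QQ$, $J$ is standard Gaussian. The likelihood ratio of the two laws of $J$ is $L$. Probabilities refer to $\PP$ unless stated otherwise.

This includes two of the four models of \cite{GDKZ}. The Ising $p$-spin glass has $P_X$ uniform on $\{\pm1\}$ and $J\sim\QQ$; for $p=3$, $\lambda=3/(2T^2)$. Sparse rank-one estimation has $p=2$ and
\begin{equation}\label{eq:sparse}
P_X=(1-\rho)\delta_0+\tfrac\rho2(\delta_1+\delta_{-1}).
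\end{equation}

A sample $x_0\sim P_0$ is observed through one of two channels, fixed as $N\to\infty$. The Gaussian channel of flows and diffusions gives $y=\gamma x_0+z$, with $\gamma>0$ and $z$ standard Gaussian. The erasure channel of autoregressive models reveals each coordinate independently with probability $\theta\in(0,1)$, and shows $*$ otherwise. The risk of a denoiser $f$ on the instance $J$ is
\[
\Risk(f)=\frac1N\E\big[\|f(y)-x_0\|^2\,\big|\,J\big].
\]

\subsection{Two classes of denoisers}

We study $\inf_{f\in\mathcal F_N}\Risk(f)$. The infimum is taken after $J$ is drawn, so it bounds every procedure with output in $\mathcal F_N$, whatever its data and running time.

\emph{Polynomials.} For the Gaussian channel, $\Pol(D)$ consists of the maps whose coordinates are polynomials of degree at most $D$ in $y$. For the erasure channel, each coordinate is a sum of functions of at most $D$ entries of $y$. This covers networks of any width, with all weights trained, whose depth $k$ and polynomial activation of degree $d$ satisfy $d^k\le D$.

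\emph{Kernel predictors.} Let $\Lambda$ be a measurable map from observations to a separable Hilbert space. We require that it does not depend on $J$ and that $\E\|\Lambda(y)\|^2\le1$. Then $\Ker(\Lambda,B)$ consists of the maps $f_i(y)=\langle w_i,\Lambda(y)\rangle$ with $\|w_i\|\le B$ for all $i$. The features need not be smooth or efficiently computable.

We call a sequence $\mathcal F_N$ \emph{subexponential} if $\mathcal F_N=\Pol(D_N)$ with $D_N=o(N)$, or $\mathcal F_N=\Ker(\Lambda_N,B_N)$ with $B_N\le e^{o(N)}$. For instance, kernel ridge regression on the mean squared loss with ridge parameter $e^{-o(N)}$ stays in such a class for any number of samples.

\section{State evolution and the equilibrium overlap}

Let $X\sim P_X$, let $Y$ be its image through the channel, and let $Z$ be an independent standard Gaussian. Define
\[
\psi(s)=\E\Big[\E\big[X\mid Y,\sqrt sX+Z\big]^2\Big],\qquad F(\chi)=\psi(\lambda\chi^{p-1}),
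\]
and define $\psi_0\le\psi$ in the same way without $Y$. Explicitly, $\psi(s)=\psi_0(s+\gamma^2)$ or $\psi(s)=\theta\rho+(1-\theta)\psi_0(s)$. By \cite{GWSV}, $\psi'(s)=\E[\operatorname{Var}(X\mid Y,\sqrt sX+Z)^2]$, and likewise for $\psi_0$. In particular $\psi_0'(0)=\rho^2$. The increasing map $F$ is the state evolution of AMP.

The replica-symmetric formula \cite[Theorem 1]{LMLKZ} states that $K_N(\lambda)=\E\log L(J)$ satisfies
\begin{equation}\label{eq:RS}
\frac{K_N(\lambda)}N\to\phi(\lambda)=\max_{\chi\ge0}\Phi_{\rm RS}(\chi),\qquad
\Phi_{\rm RS}(\chi)=\frac12\int_0^{\lambda\chi^{p-1}}\psi_0(s)\,ds-\frac{p-1}{2p}\lambda\chi^p .
\end{equation}
Both $K_N$ and $\phi$ are convex and nondecreasing. Call $\lambda>0$ \emph{regular} if $\phi$ is differentiable there, which excludes at most countably many values. Every maximizer $\chi_0$ satisfies $\chi_0=\psi_0(\lambda\chi_0^{p-1})$. At a regular $\lambda$, differentiating $\Phi_{\rm RS}$ in $\lambda$ gives
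\begin{equation}\label{eq:der}
\phi'(\lambda)=\chi_0^p/(2p),
\end{equation}
so $\chi_0$ is unique. It is the equilibrium overlap of $P_0$. Let $\lit=1/\Delta_{\rm IT}=\sup\{\lambda:\phi(\lambda)=0\}$. For the Ising model, $\lambda<\lit$ is the range $T>T_K$ of \cite{GDKZ}. We compare two fixed points:
\[
\camp=\lim_{k\to\infty}F^{\circ k}(0),\qquad \ctr=\lim_{k\to\infty}F^{\circ k}(\chi_0).
\]
Both sequences are nondecreasing. For $\lambda<\lit$ we have $\chi_0=0$, and they coincide. One always has $F'(\camp)\le1$, and equality defines the AMP spinodal.

\section{Phase diagram of trained denoisers}

\subsection{Failure of training at the first-order transition}

\begin{theorem}\label{thm:lower}
Let $\lambda<\lit$ and $F'(\camp)<1$, and let $\mathcal F_N$ be subexponential. For every $\eta>0$, with probability tending to one over $J$,
\[
\inf_{f\in\mathcal F_N}\Risk(f)\ \ge\ \rho-\camp-\eta .
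\]
For $p\ge3$ the same holds when $J\sim\QQ$.
\end{theorem}

The red region of \cite{GDKZ} is where the Bayes-optimal overlap exceeds $\camp$. For $\lambda<\lit$, no point of it off the spinodal is recovered by training in these classes. For the Ising $3$-spin model, \cite{GDKZ} finds $T_K\approx0.652$, $T_d\approx0.682$, and $T_{\rm tri}\approx0.741$ (Gaussian) or $0.759$ (erasure). The whole interval between $T_d$ and $T_{\rm tri}$ is therefore covered.

The size conditions cannot be relaxed to $O(N)$ and $e^{O(N)}$. For the erasure channel, the Bayes denoiser lies in $\Pol(N)$, and it has norm $e^{O(N)}$ for the one-hot feature map.

The proof first smooths the trained weights $w(J)$ by Gaussian averaging. This preserves their performance at a slightly larger $\lambda$ and makes their Hermite expansion in $J$ decay geometrically. The decay holds under $\QQ$, while the risk is measured under $\PP$. Below $\lit$, however, every fixed moment of $L$ is $e^{o(N)}$ once an exponentially rare event is removed. This lets us cut the expansion at degree $\varepsilon N$ and apply the following bound.

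\begin{proposition}\label{prop:lowdeg}
Let $\lambda>0$ and $\chi\in(0,1]$ satisfy $F(\chi)<\chi$. There is $\varepsilon>0$ such that the following holds for large $N$. If $g(J,y)$ is a polynomial of degree at most $\varepsilon N$ in $J$, whose coefficients are bounded measurable functions of $y$, then $\E(g-x_{0,i})^2\ge\rho-\chi$ for every $i$.
\end{proposition}

For autoregressive models we also obtain a bound on the generated law. Such a model specifies a distribution $Q_i(\cdot\mid y)$ on the support of $P_X$ for each erased coordinate $i$ of $y$. Let $Q_\sigma$ be the law obtained by sampling in the order $\sigma$. Let $f^Q$ copy the revealed coordinates and output the mean of $Q_i$ at the erased ones. Let $\chi_{\rm B}(\theta)=\liminf_N\E\|\E[x_0\mid J,y]\|^2/N$.

\begin{corollary}\label{cor:ar}
Let $\lambda<\lit$, and let the model depend arbitrarily (measurably) on $J$. Suppose that for each $\theta$ there is a subexponential $\mathcal F_N$ with $\inf_{f\in\mathcal F_N}\E[\|f-f^Q\|^2\mid J]/N\to0$ in probability. For a uniformly random order $\sigma$,
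\[
\liminf_{N\to\infty}\frac1N\E\,{\rm KL}(P_0\|Q_\sigma)\ \ge\ \frac12\int_0^1\frac{\chi_{\rm B}(\theta)-\camp(\theta)}{1-\theta}\,d\theta .
\]
\end{corollary}

The loss in log-likelihood is thus of order $N$ whenever the path spends an interval in the red region.

\subsection{Outperforming message passing in the hard phase of inference}

\begin{theorem}\label{thm:upper}
Let $\lambda$ be regular and $\eta>0$. There is $D$, independent of $N$, such that with probability tending to one over $J$,
\[
\inf_{f\in\Pol(D)}\Risk(f)\ \le\ \rho-\ctr+\eta .
\]
Moreover, an algorithm that sees $N^{O(D)}$ independent samples of $P_0$, and not $J$, builds a denoiser whose risk, averaged over the training data, is at most this infimum plus $o(1)$. Training and evaluation use $N^{O(D)}$ arithmetic operations.
\end{theorem}

Under the hypotheses of Theorem~\ref{thm:lower}, the optimal risk in $\Pol(D_N)$ therefore converges in probability to $\rho-\camp$ whenever $D_N\to\infty$ and $D_N=o(N)$. Beyond $\lit$ the two fixed points can be far apart.

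\begin{theorem}\label{thm:sparse}
Take $p=2$ and the prior \eqref{eq:sparse}, with $\rho$ below a sufficiently small absolute constant. Then $\lit<5\log(1/\rho)/\rho<\rho^{-2}$, and the following hold.
\begin{enumerate}
\item[(a)] For every regular $\lambda>\lit$ and every $\gamma$ or $\theta$, $\ctr$ is the largest fixed point of $F$, and $\ctr\ge\rho/2$.
\item[(b)] Let $\lambda<\rho^{-2}$ and $\eta>0$. If $\gamma$ or $\theta$ is small enough, then $\camp\le\eta$, and every estimator of degree $o(N)$ in $J$, with coefficients bounded in $y$, has mean risk at least $\rho-\eta$ for large $N$.
\end{enumerate}
\end{theorem}

The replica formulas for the tilted and pinned measures \cite[Appendix B]{GDKZ} identify the Bayes-optimal overlap with a fixed point of $F$. With that identification, (a) says that the learned denoiser comes arbitrarily close to the Bayes error at every noise level. The region of good denoising at small $\Delta$ then extends from $\Delta_{\rm alg}\le\rho^2$ up to $\Delta_{\rm IT}>\rho/(5\log(1/\rho))$. The ratio of these thresholds diverges as $\rho\to0$. Part (b) shows that, in the low-degree sense, the gain is due to the samples and cannot be had from $J$.

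\section*{Conclusion}

The hard region found in \cite{GDKZ} has two parts that respond differently to training. For $\lambda<\lit$, the better state becomes dominant only after part of the sample has been observed, and no choice of weights in a subexponential class exploits it. For $\lambda>\lit$ in the sparse model, the better state is already dominant in $P_0$, and regression on samples finds it.

Several questions remain. We do not cover deep networks with non-polynomial activations and all layers trained, nor the spherical and bicoloring models. For $\lambda>\lit$ we have no matching lower bound when further fixed points lie above $\ctr$. Theorem~\ref{thm:upper} controls the denoising error, and we do not claim that it yields a sampling guarantee.

\appendix

\section{Overlaps and the planted measure}

Let $x$ be drawn from $P_0$, independently of $x_0$ given $J$. The pair $(x_0,x)$ has the law of two independent samples of $P_0$ (the Nishimori identity). Put $R=R(x_0,x)$. Convergence of $|R|$ is known \cite{LM,LMLKZ}, but we also need an exponential tail.

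\begin{lemma}\label{lem:overlap}
Let $\lambda$ be regular. For every $\kappa>\chi_0$ there is $b>0$ such that $\PP(|R|\ge\kappa)\le e^{-bN}$ for large $N$. Moreover $|R|\to\chi_0$ in probability.
\end{lemma}

\begin{proof}
Let $\kappa_*$ be the supremum of the $\kappa\ge0$ with $\limsup N^{-1}\log\PP(|R|\ge\kappa)=0$. Suppose that $\kappa_*>\chi_0$. Fix $0<\eta<\kappa_*/2$ and an integer $n$. We work along a subsequence on which $\PP(|R|\ge\kappa_*-\eta)=e^{-o(N)}$. Define
\[
T=\log\sum_xP_0(x)\exp\big(-N(\kappa_*-\eta-|R(x_0,x)|)_+\big)\le0 .
\]
As a function of $(x_0,G)$, this is a difference of two log-partition functions. It is $O(\sqrt N)$-Lipschitz in $G$, and it changes by $O(1)$ when one coordinate of $x_0$ changes. Gaussian concentration and McDiarmid's inequality give $\PP(|T-\E T|\ge uN)\le4e^{-cu^2N}$. If $\E T\le-2uN$, this implies $\E e^T\le e^{-uN}+4e^{-cu^2N}$. Since $\E e^T\ge e^{-o(N)}$, we conclude that $T/N\to0$ in probability. So, with probability tending to one,
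\[
P_0\{x:|R(x_0,x)|\ge\kappa_*-2\eta\}\ge e^T-e^{-\eta N}\ge e^{-o(N)} .
\]
Also with probability tending to one, $P_0^{\otimes2}\{|R(x,x')|\ge\kappa_*+\eta\}$ is exponentially small, by the definition of $\kappa_*$ and Markov's inequality.

Let $v$ be the average of $n$ independent samples of $P_0$, each multiplied by a uniform random sign. On the two events above, the conditional probability given $(x_0,J)$ that
\begin{equation}\label{eq:goodv}
R(v,x_0)\ge\kappa_*-2\eta,\qquad R(v,v)\le\kappa_*+\eta+1/n
\end{equation}
is at least $e^{-o(N)}$. Form a list $\mathcal L$ of $\lceil e^{\eta N}\rceil$ independent copies of $v$, together with the zero vector. It is generated from $J$ alone, and with probability tending to one it contains a vector $\hat v$ satisfying \eqref{eq:goodv}. Otherwise set $\hat v=0$.

Now take $J'=\sqrt\delta S(x_0)+G'$ with fresh noise. A rotation turns $(J,J')$ into one observation of strength $\lambda+\delta$ and independent noise. By the chain rule, $K_N(\lambda+\delta)-K_N(\lambda)$ is the mean relative entropy, with respect to $\QQ$, of the law of $J'$ given $J$. For any probability density $h$ with respect to $\QQ$, one has ${\rm KL}(P\|\QQ)\ge\E_P\log h$. Hence
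\begin{align*}
K_N(\lambda+\delta)-K_N(\lambda)&\ge\E\log\frac1{|\mathcal L|}\sum_{v\in\mathcal L}e^{\sqrt\delta\langle J',S(v)\rangle-\delta\|S(v)\|^2/2}\\
&\ge\delta\,\E\Big[\langle S(x_0),S(\hat v)\rangle-\tfrac12\|S(\hat v)\|^2\Big]-\log|\mathcal L|,
\end{align*}
because $\hat v$ is independent of $G'$. Use \eqref{eq:S} and \eqref{eq:goodv}, divide by $N$, and let $N\to\infty$, then $\eta\to0$ and $n\to\infty$. We get $\phi(\lambda+\delta)-\phi(\lambda)\ge\delta\kappa_*^p/(2p)$ for all $\delta>0$. This contradicts \eqref{eq:der} and proves the tail bound.

The I-MMSE identity gives $K_N'(\lambda)=\frac12\E\langle S(x_0),S(x)\rangle$. By convexity and \eqref{eq:der}, $\E R^p\to\chi_0^p$. Together with the tail bound, this forces $|R|\to\chi_0$ in probability.
\end{proof}

\begin{lemma}\label{lem:moments}
Let $\lambda<\lit$ and let $r\ge2$ be an integer. There are $b>0$ and sets $\Good$ of couplings such that, for large $N$,
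\[
\PP(\Good^c)\le e^{-bN},\qquad \E_\QQ[L^r\one_\Good]\le e^{o(N)} .
\]
For $p\ge3$, the total variation distance between the two laws of $J$ tends to zero.
\end{lemma}

\begin{proof}
Fix a small $\kappa>0$ and set $\Good=\{J:P_0^{\otimes2}(|R|>\kappa)\le e^{-bN}\}$. For small $b$, Lemma~\ref{lem:overlap} and Markov's inequality give the first bound. On $\Good$, $r$ samples of $P_0$ have all pairwise overlaps in $[-\kappa,\kappa]$ with probability $1-o(1)$. Multiply this probability by $L^r$ and integrate over $\QQ$ to get
\begin{equation}\label{eq:mom}
\E_\QQ[L^r\one_\Good]\le(1+o(1))\,\E\Big[e^{\lambda\sum_{j<k}\langle S(x^j),S(x^k)\rangle}\,\one\{\max_{j<k}|R_{jk}|\le\kappa\}\Big].
\end{equation}
Here the $x^j$ are independent with law $P_X^{\otimes N}$, and $R_{jk}=R(x^j,x^k)$. The vector $(R_{jk})_{j<k}$ is an average of $N$ i.i.d.\ bounded centred vectors with covariance $\rho^2I$. Its Cram\'er rate function is therefore $(1+o(1))\sum R_{jk}^2/(2\rho^2)$ near the origin.

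For small $\kappa$ this rate is at least $(\lambda/p)\sum R_{jk}^p$ on the cube in \eqref{eq:mom}. This is clear for $p\ge3$. For $p=2$ it requires $\lambda\rho^2<1$. That holds because $\Phi_{\rm RS}(\chi)=\lambda(\lambda\rho^2-1)\chi^2/4+o(\chi^2)$, which implies $\lit\le\rho^{-2}$. Varadhan's upper bound and \eqref{eq:S} now show that \eqref{eq:mom} is at most $e^{o(N)}$.

For the last claim take $r=2$ and $\xi=\lambda\langle S(x^1),S(x^2)\rangle$. Then $\E\xi^2=O(N^{2-p})\to0$. On $\{|R_{12}|\le\kappa\}$ we have $e^{2\xi}\le Ce^{\lambda\kappa NR_{12}^2}$, which has bounded mean for small $\kappa$ by Hoeffding's inequality. By uniform integrability, \eqref{eq:mom} is $1+o(1)$. Since $\E_\QQ[L\one_\Good]=\PP(\Good)\to1$, we get $L\one_\Good\to1$ in $L^2(\QQ)$, and so $L\to1$ in $L^1(\QQ)$.
\end{proof}

\section{Polynomials in the couplings: proof of Proposition~\ref{prop:lowdeg}}

In this appendix we write $x$ for $x_0$ and take $i=1$. It suffices to prove $(\E[x_1g])^2\le\chi\,\E g^2$. Choose $s>\lambda\chi^{p-1}$ with $\psi(s)\le\chi$. Put $\mu=\lambda a_N$, $b_1=\chi$, and $b_d=1$ for $d\ge2$.

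\subsection{An identity for one coordinate}

Let ${\rm He}_k$ be the monic Hermite polynomials. For $d\ge1$ define
\[
m_d(Y,r)=\E[X^d\mid Y,\,X+Z/\sqrt s=r],\qquad
u_{d,k}(X,Y)=s^{-k/2}\,\E_Z\big[m_d(Y,X+Z/\sqrt s)\,{\rm He}_k(Z)\big].
\]
For a polynomial $q$, set $\tilde q(r)=\E\,q(r+\mathrm iZ'/\sqrt s)$ with $Z'$ standard Gaussian. Since ${\rm He}_k(z)=\E(z+\mathrm iZ')^k$, Taylor's formula gives
\[
\tilde q(X+Z/\sqrt s)=\sum_ks^{-k/2}q^{(k)}(X)\,{\rm He}_k(Z)/k! .
\]
Thus $\E[X^dq(X)\mid Y]=\E[X^d\tilde q\mid Y]=\E[m_d\,\tilde q\mid Y]$, that is,
\begin{equation}\label{eq:scalar}
\E[X^dq(X)\mid Y]=\sum_k\frac1{k!}\E\big[u_{d,k}(X,Y)\,q^{(k)}(X)\mid Y\big].
\end{equation}
With $\omega_{d,k}=s^k\E[u_{d,k}^2]/k!$, Parseval's identity gives
\begin{equation}\label{eq:pars}
\sum_k\omega_{d,k}=\E\,m_d^2\le b_d .
\end{equation}

\subsection{Expansion over histories}

For a multiset $\alpha$ of edges, let $c_\alpha(x,y)=\E_G(\partial^\alpha g)(\sqrt\lambda S(x)+G,y)$. It is a polynomial in $x\in\mathbb R^N$ and vanishes for $|\alpha|>\varepsilon N$. The Hermite expansion in $G$ and the chain rule give
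\begin{equation}\label{eq:chain}
\E g^2=\sum_\alpha\frac{\E c_\alpha^2}{\alpha!},\qquad
\partial_{x_v}^kc_\alpha=\mu^{k/2}\sum_{e_1,\dots,e_k\ni v}\Big(\prod_{l=1}^kx_{e_l\setminus v}\Big)c_{\alpha+e_1+\dots+e_k}.
\end{equation}

A \emph{history} $h$ is a run of the following procedure. At the start, vertex $1$ is active with $d_1=1$, and all other vertices are unseen. While some vertex is active, take the smallest one, $v$, mark it processed and set $j_v=0$. Choose $k_v\ge0$ and an ordered list of $k_v$ edges containing $v$, with repetitions allowed. We say that $v$ \emph{owns} these edges. For each edge in turn, update each of its other vertices $v'$:
\begin{itemize}
\item if $v'$ is unseen, it becomes active with $d_{v'}=1$;
\item if $v'$ is active, $d_{v'}$ increases by one;
\item if $v'$ is processed, $j_{v'}$ increases by one.
\end{itemize}
Let $\alpha(h)$ be the multiset of chosen edges and $a(h)=\sum_vk_v$ its size. We keep only histories with $a(h)\le\varepsilon N$.

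Start from $\E[x_1g]=\E[x_1c_0]$. When $v$ is processed, the current term depends on $x_v$ only through $x_v^{d_v}c_\alpha$. Apply \eqref{eq:scalar} to this factor, conditionally on $y$ and the other coordinates of $x$, and expand the derivatives by \eqref{eq:chain}. After at most $N$ steps we obtain the finite sum
\[
\E[x_1g]=\sum_h\pi_h\,\E[U_hc_{\alpha(h)}],\qquad
\pi_h=\prod_v\frac1{k_v!},\qquad U_h=\mu^{a(h)/2}\prod_vu_{d_v,k_v}(x_v,y_v)\,x_v^{j_v},
\]
with products over processed vertices. Put $n_\alpha=\alpha!\sum_{h:\alpha(h)=\alpha}\pi_h$. By Cauchy--Schwarz and \eqref{eq:chain},
\begin{equation}\label{eq:CS}
(\E[x_1g])^2\le\E g^2\cdot\sum_h\pi_h\,n_{\alpha(h)}\,\E U_h^2 .
\end{equation}

\subsection{Counting}

Label the $a=|\alpha|$ edge copies in $\alpha$. If each $v$ owns the multiset $\beta_v$, there are $\prod_vk_v!/\beta_v!$ ways to order the lists. Together they contribute $\alpha!/\prod_v\beta_v!$ to $n_\alpha$. So $n_\alpha$ counts the assignments of owners to labelled edges that arise from a history.

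Call an edge of a history \emph{fresh} if its $p-1$ other vertices were all unseen when it was added, and \emph{stale} otherwise. Let $t(h)$ be the number of stale edges. The excess $\kappa=1+(p-1)a-\#\{\text{seen vertices}\}$ depends only on $\alpha$, and $t(h)\le\kappa\le(p-1)t(h)$.

Call a vertex a seed if it is vertex $1$ or was first seen in a stale edge. The fresh edges form a hyperforest with exactly one seed in each component. The owner of a fresh edge is its vertex closest to the seed. An assignment is therefore determined by the set of stale edges together with, for each of them, its owner and the vertices first seen in it. With $C_p=p2^{p-1}$ and any $\tau\in(0,1]$, this gives
\[
n_{\alpha(h)}\le\sum_{t\le\kappa}\binom at C_p^{\,t}\le(1+\tau)^a(C_p/\tau)^\kappa\le(1+\tau)^aA^{t(h)},\qquad A=(C_p/\tau)^{p-1}.
\]
The pairs $(x_v,y_v)$ are independent and $|x_v|\le1$. Hence the sum in \eqref{eq:CS} is at most $\sum_hW(h)$, where for a possibly unfinished history we define
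\[
W(h)=\Big(\frac{(1+\tau)\mu}s\Big)^{a(h)}A^{t(h)}\prod_{v\text{ processed}}\omega_{d_v,k_v}\prod_{v\text{ active}}b_{d_v}.
\]

Appending a fresh edge multiplies $W$ by $(1+\tau)\mu\chi^{p-1}/s$, and there are at most $1/a_N$ choices. Appending a stale edge multiplies $W$ by at most $(1+\tau)\mu A\chi^{1-p}/s$. At most $p\varepsilon N$ vertices other than the owner have been seen, so there are at most $p^2\varepsilon/a_N$ stale choices. Summing over one appended edge thus multiplies $W$ by at most
\[
(1+\tau)\frac\lambda s\big(\chi^{p-1}+p^2\varepsilon A\chi^{1-p}\big).
\]
This is at most $1$ if we choose first $\tau$ and then $\varepsilon$ small. Processing $v$ replaces $b_{d_v}$ by $\omega_{d_v,k}$ and then appends $k$ edges. By \eqref{eq:pars}, the total weight does not increase in this step. The initial weight is $b_1=\chi$, so $\sum_hW(h)\le\chi$. \qed

\section{Analysis of trained weights: proof of Theorem~\ref{thm:lower}}

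We use Gaussian hypercontractivity \cite{Janson}: a polynomial $q$ of degree at most $d$ in standard Gaussians satisfies $\|q\|_r\le(r-1)^{d/2}\|q\|_2$ for $r\ge2$. By Minkowski's inequality the same holds for Hilbert-valued polynomials. We also use that the likelihood ratio of a Gaussian shift by $v$ has $L^{1+\tau}$ norm $e^{\tau\|v\|^2/2}$.

\subsection{Polynomials are kernel predictors}

\begin{lemma}\label{lem:poly}
Let $1\le D=o(N)$. There are $\Lambda_N$ and $B_N=e^{o(N)}$ such that, with probability tending to one, every $f\in\Pol(D)$ with $\Risk(f)\le1$ belongs to $\Ker(\Lambda_N,B_N)$.
\end{lemma}

\begin{proof}
Such an $f$ has $\E[f_i^2\mid J]\le4N$. For each channel we exhibit a spanning family of $e^{o(N)}$ functions, with second moments at most $e^{o(N)}$, in which the coefficients of $f_i$ are at most $e^{o(N)}$. The normalized family is $\Lambda_N$.

\emph{Gaussian channel.} If $\deg q\le D$ and $\|v\|^2\le\gamma^2N$, H\"older's inequality and hypercontractivity with $\tau=\sqrt{D/N}$ give
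\[
\E\,q(z+v)^2\le e^{\tau\gamma^2N/2}(1+2/\tau)^D\,\E\,q(z)^2=e^{o(N)}\,\E\,q(z)^2 .
\]
So the orthonormal Hermite polynomials of degree at most $D$ have second moments at most $e^{o(N)}$ at $y$. Some $x\in[-1,1]^N$ has $\E_zf_i(\gamma x+z)^2\le4N$. Applying the inequality to $q(z)=f_i(\gamma x+z)$ and $v=-\gamma x$ gives $\E f_i(z)^2\le e^{o(N)}$. This bounds the Hermite coefficients of $f_i$.

\emph{Erasure channel.} Write $f_i=\sum_{A,a}c(A,a)\prod_{j\in A}\one\{y_j=a_j\}$, with $|A|\le D$ and the $a_j$ in the support of $P_X$. Given $x_0=x$, this is a multilinear polynomial in the Bernoulli$(\theta)$ mask, with coefficients $c(A,x|_A)$. There are $e^{o(N)}$ orthonormal Bernoulli polynomials of degree at most $D$, and their coefficients are at most $(\theta(1-\theta))^{-D/2}$ in absolute value. Hence $c(A,x|_A)^2\le e^{o(N)}\E[f_i^2\mid x_0=x]$. Averaging over $x$ gives
\[
c(A,a)^2\,P_0(x|_A=a)\le e^{o(N)} .
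\]
If $x$ and $x'$ differ in at most $D$ places, then $\|S(x)-S(x')\|^2\le4D$. A union bound over $e^{O(N)}$ pairs shows that, with probability tending to one, $|\langle G,S(x)-S(x')\rangle|\le C\sqrt{DN}$ for all such pairs. By \eqref{eq:S}, the other terms of $\log(P_0(x)/P_0(x'))$ are also $O(\sqrt{DN})$. Overwriting $x|_A$ by $a$ is at most $e^{O(D)}$-to-one. Therefore $P_0(x|_A=a)\ge e^{-o(N)}$, uniformly in $A$ and $a$.
\end{proof}

\subsection{Reduction to low degree in the couplings}

\begin{lemma}\label{lem:reduce}
Let $\lambda<\lit$, and let $\chi\in(0,1]$ satisfy $F(\chi)<\chi$. Let $\E\|\Lambda(y)\|^2\le1$ and $B\le e^{o(N)}$. Uniformly over $i$ and over measurable $w$ with $\sup_J\|w(J)\|\le B$,
\[
\E\big(\langle w(J),\Lambda(y)\rangle-x_{0,i}\big)^2\ge\rho-\chi-o(1).
\]
\end{lemma}

\begin{proof}
Setting $\Lambda$ to zero where $\|\Lambda\|>N$ increases the error by at most $N^{-2}$. After rescaling, we may assume that $\|\Lambda\|\le1$ everywhere.

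Choose $\lambda'\in(\lambda,\lit)$ with $\psi(\lambda'\chi^{p-1})<\chi$, and put $\nu=\sqrt{\lambda/\lambda'}<1$. Primes refer to the planted model at $\lambda'$. Define
\[
\tilde w(J)=\E_{\tilde G}\,w\big(\nu J+\sqrt{1-\nu^2}\,\tilde G\big),
\]
with $\tilde G$ standard Gaussian. Under $\PP'$, the triple $(x_0,y,\nu J+\sqrt{1-\nu^2}\tilde G)$ has law $\PP$. By Jensen's inequality, the error of $\tilde w$ under $\PP'$ is at most that of $w$ under $\PP$.

Let $w=\sum_kw_k$ be the decomposition by Hermite degree under $\QQ$, so that $\|w_k\|_{L^2(\QQ)}\le B$. Then $\tilde w=\sum_k\nu^kw_k$. Split this sum as $w^{\le}+w^{>}$ at degree $\varepsilon N$. The constants are chosen in the following order.
\begin{enumerate}
\item Take an integer $r\ge2$ with $\bar\nu=\nu\sqrt{(r+1)/(r-1)}<1$.
\item Take $b$ and $\Good$ from Lemma~\ref{lem:moments}, for $\lambda'$ and $r$.
\item Take $\tau>0$ with $\tau\lambda'/(2p)\le b/4$.
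\item Take $\varepsilon>0$ admissible in Proposition~\ref{prop:lowdeg} for $(\lambda',\chi)$, with $2\varepsilon\log(3+4/\tau)\le b/4$.
\end{enumerate}
On $\Good$, the high-degree part is negligible. By H\"older's inequality and hypercontractivity,
\[
\E'\big[\|w^{>}\|^2\one_\Good\big]\le\|L'\one_\Good\|_{L^r(\QQ)}\,\|w^{>}\|^2_{L^{2r/(r-1)}(\QQ)}
\le e^{o(N)}B^2\Big(\sum_{k>\varepsilon N}\bar\nu^k\Big)^2\to0 .
\]
Off $\Good$, the low-degree part is negligible. Indeed, $\|L'\|_{L^{1+\tau}(\QQ)}\le e^{\tau\lambda'N/(2p)}$ by Minkowski's inequality and \eqref{eq:S}. Therefore
\[
\E'\|w^{\le}\|^4\le\|L'\|_{L^{1+\tau}(\QQ)}\,\|w^{\le}\|^4_{L^{4+4/\tau}(\QQ)}
\le e^{bN/4}(3+4/\tau)^{2\varepsilon N}B^4\le e^{bN/2}B^4 .
\]
Cauchy--Schwarz then gives $\E'[\|w^{\le}\|^2\one_{\Good^c}]\le e^{-bN/4}B^2\to0$.

Set $g=\langle w^{\le}(J),\Lambda(y)\rangle$. The two estimates and $\PP'(\Good^c)\to0$ imply
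\[
\|g-x_{0,i}\|_{L^2(\PP')}\le\|\langle\tilde w,\Lambda\rangle-x_{0,i}\|_{L^2(\PP')}+o(1).
\]
The function $g$ has degree at most $\varepsilon N$ in $J$, with coefficients bounded in $y$. Proposition~\ref{prop:lowdeg} at $\lambda'$ completes the proof.
\end{proof}

\subsection{From mean risk to typical instances}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $\eta'>0$ and take $D$ from Theorem~\ref{thm:upper} with accuracy $\eta'$. The proof of that theorem, in Appendix~\ref{app:upper}, does not use the present one. Let $V(J)\in[0,1]$ be the infimum of the risk over $\mathcal F_N\cup\Pol(D)$.

By Lemma~\ref{lem:poly} and concatenation of feature maps, there is one subexponential kernel class whose optimal risk is at most $V$ with probability tending to one. By separability, nearly optimal weights in this class can be chosen measurably in $J$. Since $F'(\camp)<1$, we have $F(\chi)<\chi$ for all $\chi$ slightly above $\camp<1$. Lemma~\ref{lem:reduce} therefore gives $\liminf\E V\ge\rho-\camp$.

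On the other hand, $V\le\rho-\camp+\eta'$ with probability tending to one, because $\ctr=\camp$. These two facts imply
\[
\limsup_N\PP(V<\rho-\camp-\eta)\le\frac{\eta'}{\eta+\eta'} .
\]
Since $\inf_{\mathcal F_N}\Risk\ge V$ and $\eta'$ is arbitrary, the claim follows under $\PP$. The event in the theorem depends only on $J$. For $p\ge3$, Lemma~\ref{lem:moments} transfers it to $\QQ$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ar}]
Generate $\sigma$ by sorting independent uniform times. Given that coordinate $i$ has time $\theta$, every other coordinate precedes it independently with probability $\theta$. By the chain rule,
\[
\E\,{\rm KL}(P_0\|Q_\sigma)=\sum_i\int_0^1\E\big[{\rm KL}\big(P_0(x_i\in\cdot\mid y)\,\|\,Q_i(\cdot\mid y)\big)\,\big|\,y_i=*\big]\,d\theta .
\]
By Pinsker's inequality, each divergence is at least half the squared difference of the means. The sum over $i$ of the integrands is thus at least $N/(2(1-\theta))$ times the mean excess risk of $f^Q$ over the Bayes denoiser. By Theorem~\ref{thm:lower}, this excess has lower limit at least $\chi_{\rm B}-\camp$ off the spinodal.

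Put $F_0(\chi)=\psi_0(\lambda\chi^{p-1})$. Every spinodal value of $\theta$ is a critical value of the $C^1$ function $(\chi-F_0(\chi))/(\rho-F_0(\chi))$. These values form a null set by Sard's theorem, and Fatou's lemma concludes.
\end{proof}

\section{Construction of the trained denoiser: proof of Theorem~\ref{thm:upper}}\label{app:upper}

Call $c\ge0$ \emph{attainable at $\lambda$} if, for all large $N$, there is an estimator $m(J,y,\omega)\in\mathbb R^N$, with $\omega$ independent randomness, such that:
\begin{itemize}
\item for fixed $(J,\omega)$ it lies in $\Pol(D)$, with $D$ independent of $N$;
\item $\sup_N\max_i\E|m_i|^k<\infty$ for every $k$;
\item $R(m,x_0)\to c$ and $R(m,m)\to c$ in probability.
\end{itemize}
Zero is always attainable. If the two limits are instead $a$ and $b>0$, rescaling shows that $a^2/b$ is attainable.

\begin{lemma}\label{lem:start}
At a regular $\lambda$, values arbitrarily close to $\chi_0$ are attainable.
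\end{lemma}

\begin{proof}
Assume $\chi_0>0$. Let $x^0=x_0$, let $x^1,x^2,\dots$ be independent samples of $P_0$, and put $R_{jk}=R(x^j,x^k)$. We claim that $R_{01}R_{02}R_{12}\to\chi_0^3$ in probability.

Any subsequential limit of the array is positive semidefinite and invariant in law under permutations of the indices. By the Dovbysh--Sudakov theorem \cite{Pan}, its off-diagonal entries have the law of $\langle h_j,h_k\rangle$, with the $h_j$ i.i.d.\ from a random measure on a separable Hilbert space. By Lemma~\ref{lem:overlap} and continuity, $|\langle h,h'\rangle|=\chi_0$ for all $h,h'$ in its support, including $h=h'$. Equality in Cauchy--Schwarz confines the support to a pair $\{h,-h\}$, which proves the claim.

Let $\hat y=y/\gamma$ for the Gaussian channel. For erasures let $\hat y=y/\theta$, with $*$ read as $0$. Set
\[
m=\frac1n\sum_{j=1}^nR(x^j,\hat y)\,x^j .
\]
This has degree one and bounded moments. Given $x^0,\dots,x^n$, the coordinates of $\hat y-x_0$ are independent and centred, with bounded variance. So $R(x^j,\hat y)-R_{0j}\to0$. Since $R_{jj}\to\rho$, we get $R(m,x_0)\to\chi_0^2$ and $R(m,m)\to\chi_0^2(\rho/n+(1-1/n)\chi_0)$. Rescale and take $n$ large.
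\end{proof}

\begin{lemma}\label{lem:step}
Let $c$ be attainable at $\lambda'$, and let $\lambda>\lambda'$ and $\eta>0$. Then some $c'\ge\psi(\lambda'c^{p-1})-\eta$ is attainable at $\lambda$.
\end{lemma}

\begin{proof}
We may assume $\eta<\psi(0)$. Choose an integer $M$ such that $\zeta=1-1/M$ satisfies $\lambda\zeta^{p-1}>\lambda'$. Split the vertices into $M$ blocks of size $N/M+O(1)$. The data that avoid a block $I$ form an instance on $N-|I|$ variables, of strength $\lambda(1-|I|/N)^{p-1}$. Mix in independent noise to lower the strength to $\lambda'$, and apply the given estimator to obtain $m^I$. For $i\in I$ define
\[
h_i=\sqrt{a_N}\sum_{e:\,e\cap I=\{i\}}J_e\,m^I_{e\setminus i}.
\]
These edges were not used to compute $m^I$, and different $i\in I$ use different edges. Hence $h_i=A_Nx_{0,i}+\sqrt{V_N}Z_i$, where the $Z_i$ are i.i.d.\ standard Gaussians independent of $(x_0,y,m^I)$, and
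\[
A_N=\sqrt\lambda\,a_N\sum_{e'}(x_0)_{e'}m^I_{e'},\qquad V_N=a_N\sum_{e'}(m^I_{e'})^2 .
\]
The sums run over $(p-1)$-subsets of the complement of $I$. The moment bounds on $m^I$ imply that $A_N$ and $V_N$ have bounded moments. They also imply that allowing repeated indices changes these sums by $O(1/N)$ in $L^1$. Thus $A_N\to\sqrt\lambda(\zeta c)^{p-1}$ and $V_N\to(\zeta c)^{p-1}$ in probability.

In the limit, $h_i$ is a scalar Gaussian observation of $x_{0,i}$ with signal-to-noise ratio $\lambda(\zeta c)^{p-1}\ge\lambda'c^{p-1}$. Polynomials are dense in $L^2$ of a law with Gaussian tails. We can therefore choose $q(Y,h)$, polynomial in $h$ and in $Y$ (or its indicators), whose limiting squared error is at most $\rho-\psi(\lambda'c^{p-1})+\eta$.

Set $m_i=q(y_i,h_i)$ in every block. The degree and the moments remain bounded. The block averages of $m_ix_{0,i}$ and $m_i^2$ are polynomials in $(A_N,\sqrt{V_N})$ whose coefficients are averages of i.i.d.\ variables. They converge to $a=\E[Xq]$ and $b=\E q^2>0$. Finally, $a^2/b\ge2a-b\ge\psi(\lambda'c^{p-1})-\eta$.
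\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose $k\ge1$ with $F^{\circ k}(\chi_0)>\ctr-\eta/2$. Take $\lambda_0<\lambda_1<\dots<\lambda_k=\lambda$, with $\lambda_0$ regular. By \eqref{eq:der} and convexity, $\chi_0(\lambda_0)\to\chi_0(\lambda)$ as $\lambda_0\uparrow\lambda$. Apply Lemma~\ref{lem:start} at $\lambda_0$, and then Lemma~\ref{lem:step} $k$ times. Since $\psi$ is continuous and increasing, some $c>\ctr-\eta/2$ is attainable at $\lambda$.

For the corresponding estimator, $\|m-x_0\|^2/N\to\rho-c$ in probability, and in $L^1$ by the moment bounds. Its conditional expectation given $J$ has the same limit in probability. That conditional expectation is an average over $\omega$ of risks of members of $\Pol(D)$, which proves the first claim.

For the second claim we use the predictor of Forster and Warmuth \cite{FW}; see also \cite{MVZ}. It is a least-squares prediction rescaled by a leverage factor. Given $n$ i.i.d.\ examples with $d$ features and a response in $[-1,1]$, its expected squared error exceeds that of the best linear predictor by $O(d/n)$, for every distribution of the features. Pass each training sample through the channel, and apply this predictor to each coordinate with the $d=O(N^D)$ monomials as features and $n=Nd$.
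\end{proof}

\section{Sparse rank-one estimation: proof of Theorem~\ref{thm:sparse}}

Put $\ell=\log(1/\rho)$. Here $o(\cdot)$ refers to $\rho\to0$. The scalar estimates below are of the kind used for all-or-nothing transitions \cite{BMR}.

The mutual information $I(s)=\frac12\int_0^s(\rho-\psi_0)$ is at most the entropy of $P_X$, which is $(1+o(1))\rho\ell$. Thus $\Phi_{\rm RS}(\rho)=\lambda\rho^2/4-I(\lambda\rho)$ is positive at $\lambda=4.5\,\ell/\rho$. This proves the bound on $\lit$.

We next show that $s_0=\lambda\chi_0\ge3\ell$ for regular $\lambda>\lit$. By \eqref{eq:der}, $\chi_0$ is nondecreasing in $\lambda$, so we may assume $\lambda\le5\ell/\rho$. We have $s_0=\lambda\psi_0(s_0)>0$. With $h=sX+\sqrt sZ$, the scalar posterior mean is
\[
\frac{\rho e^{-s/2}\sinh h}{1-\rho+\rho e^{-s/2}\cosh h}.
\]
Its denominator is the likelihood ratio against pure noise, and is at least $1-\rho$. Computing $\psi_0$ once under pure noise and once conditionally on $X=1$ gives
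\[
\psi_0(s)\le2\rho^2\sinh s,\qquad \psi_0(s)\le\rho\,\E\min\big(1,\rho e^{s/2+\sqrt sZ}\big).
\]
The first bound gives $\lambda\psi_0(s)\le10\ell\sqrt\rho\,s<s$ on $(0,\ell/2]$. The second gives $\psi_0(1.9\ell)=o(\rho)$, so that $\lambda\psi_0(s)=o(\ell)<s$ on $[\ell/2,1.9\ell]$. Hence $s_0>1.9\ell$ and $\chi_0\ge0.38\rho$. Now
\[
0<2\phi(\lambda)=\int_0^{s_0}\psi_0-\frac{s_0\chi_0}2\le o(\rho\ell)+\Big(\frac{s_0}2-1.9\ell\Big)\chi_0 ,
\]
which forces $s_0\ge3\ell$.

Estimate $X$ by the sign of $\sqrt sX+Z$ when its absolute value exceeds $0.9\sqrt s$, and by zero otherwise. For $s\ge3\ell$ this gives
\[
\rho-\psi_0(s)\le2e^{-0.405s}+4\rho e^{-s/200}\le6\rho e^{-s/200}.
\]
Therefore $\chi_0=\psi_0(s_0)\ge\rho/2$ and $\lambda\le2s_0/\rho$. Posterior variances are at most one, so $\psi'\le\rho-\psi\le\rho-\psi_0$. For all $\chi\ge\chi_0$ and either channel,
\[
F'(\chi)\le\lambda(\rho-\psi_0(s_0))\le12s_0e^{-s_0/200}<1 .
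\]
So $\ctr$ is the only fixed point in $[\chi_0,\infty)$, which proves (a).

For (b), $\lambda\psi_0'(0)=\lambda\rho^2<1$. Hence there is $\chi\in(0,\min(\eta,1))$ with $\psi_0(\lambda\chi)<\chi$. For small $\gamma$ or $\theta$ we still have $F(\chi)<\chi$. Then $\camp\le\chi$, and Proposition~\ref{prop:lowdeg} gives the lower bound. \qed

\end{document}
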